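\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{note}{Note}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Os}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Imag}{Im}
\allowdisplaybreaks

\begin{document}

\title{When Correlated Slopes Replace Instruments:\\ Average Effects in Short Panels with Time-Varying Endogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a short linear panel in which the slope is unit specific and the regressor is correlated with the time-varying disturbance. No instrument or control variable is observed. The regressor is the sum of a latent path, which may depend arbitrarily on the slope, and a confounding shock. The shocks of both equations are independent of the latent path, do not help to predict the slope, and satisfy a symmetry condition on third cumulants. This condition allows Gaussian feedback, nonlinear dependence between serially independent shocks, and any number of independent omitted factors with arbitrary dynamics. For a nondegenerate regressor with exponential tails and no stayers, we prove that four periods identify the average partial effect under a testable relevance condition on the dependence between slope and regressor. If instead the slope is mean independent of the changes in the regressor, in particular if it is constant, the identified set is the whole real line. Under further conditions we identify the distribution of the slope, allow for serially correlated measurement error, and obtain a closed-form, $\sqrt n$-asymptotically normal estimator of a trimmed average effect.
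\end{abstract}

\section{Introduction}

In a correlated random coefficient (CRC) panel, every unit has its own response to a regressor, and the regressor may be chosen in the light of that response. With one regressor the model is
\begin{equation}\label{eq:model}
y_{it}=\alpha_i+\mu_i x_{it}+\epsilon_{it},\qquad i\le n,\ t\le T,
\end{equation}
where $T$ stays fixed as $n$ grows. The main target is the average partial effect (APE) $\E(\mu_i)$. The classical argument for its identification (Chamberlain, 1992) uses strict exogeneity, which fails as soon as an omitted variable moves over time together with $x_{it}$. Laage (2024) showed that the APE remains identified under such time-varying endogeneity if there are instruments from which control variables can be recovered. This paper gives conditions under which neither has to be observed.

There are two reasons to want such a result. Credible instruments are scarce. Moreover, recovering a control variable usually requires a first stage with a single unobservable, whereas a unit that acts on its own $\mu_i$ has at least two. Laage points out this tension, and her production example avoids it by assuming that firms do not know their returns. We find that this knowledge is itself a source of identification.

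We write
\begin{equation}\label{eq:first}
x_{it}=\xi_{it}+v_{it},
\end{equation}
where neither term is observed. The joint law of $(\alpha_i,\mu_i)$ and the whole path $(\xi_{it})_t$ is unrestricted. The shocks $(v_{it},\epsilon_{it})_t$ are independent of that path and do not help to predict $\mu_i$, but they depend on each other. We restrict this dependence by a symmetry condition on third cumulants. It holds for all Gaussian shocks, including those with feedback, and for all serially independent shocks. It also holds for any number of independent omitted factors that enter both equations linearly, whatever their distributions and dynamics.

With a constant slope these assumptions say nothing about the APE: its identified set is $\R$ (Result \ref{r:neg}). Our main result is that a correlated slope reverses this conclusion. Suppose the regressor is nondegenerate, has exponential tails and changes over time for almost every unit. Then four periods point identify the APE under a relevance condition that can be checked from the data (Result \ref{r:main}). Relevance holds, for instance, if the mean and the slope-weighted mean of the vector of regressor changes are linearly independent. When the changes in the latent path have a singular variance matrix, as with heterogeneous trends, the answer is complete. The identified set is a point if the conditional mean of the slope given the regressor changes is not constant, and it is $\R$ otherwise (Corollary \ref{c:all}).

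The argument reduces to a small linear system at each frequency, and it has three further uses. With full independence, symmetry of higher cumulants and moment conditions, it identifies the joint law of slope and regressor changes (Result \ref{r:dist}). With a stronger rank condition and no Gaussian feedback, it allows classical measurement error of unknown law and arbitrary serial dependence (Result \ref{r:me}). Under nonvanishing and integrability conditions, it yields a $\sqrt n$-asymptotically normal estimator of a smoothly trimmed APE (Result \ref{r:clt}). A related argument, with its own rank condition, covers several endogenous regressors (Result \ref{r:multi}).

The results have limits. Our assumptions and those of Laage (2024) are not nested. She needs only three periods for one regressor, and she needs neither additivity, nor symmetry, nor a restriction linking $\mu_i$ to the control variables. Our independence assumption excludes confounders whose scale depends on the latent path. We show that two periods never suffice, but we do not settle the case of three. Outside Corollary \ref{c:all} we do not prove that relevance is necessary.

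\medskip
\textit{\textbf{Related literature.}} Chamberlain (1992), Arellano and Bonhomme (2012), Graham and Powell (2012) and Botosaru and Powell (2026) identify means or distributions of correlated coefficients when the disturbance is exogenous. Centorrino, Ullah and Xue (2019) work without instruments, but they too need an exogenous disturbance. With time-varying endogeneity, Murtazashvili and Wooldridge (2008) and Laage (2024) use instruments. So do Fern\'andez-Val and Lee (2013), who let $T$ grow. Li (2026) lets the fixed effect enter a nonseparable first stage, and he needs both an instrument and a known sufficient statistic for that effect. In a cross section, random coefficients in both stages defeat identification even with an instrument (Hoderlein, Holzmann and Meister, 2017).

For a common slope there is a long tradition of identification without external instruments. It uses higher cumulants (Geary, 1942; Reiers{\o}l, 1950; Lewbel, Schennach and Zhang, 2024), heteroskedasticity (Rigobon, 2003; Lewbel, 2012), latent instruments (Ebbes et al., 2005), or restrictions on timing (Griliches and Hausman, 1986; Hayakawa and Yamagata, 2026). We borrow from this tradition. Equation \eqref{eq:first} is a latent instrument decomposition, and our third moments resemble Lewbel's. Derivatives of a log characteristic function away from the origin are used by Yeredor (2000) and Bonhomme and Robin (2010). The source of identification here is different, since our class of confounders is so large that no method can identify a common slope in it. Gassiat, Le Corff and Leh\'ericy (2022) remove noise of unknown law from a light-tailed multivariate signal. Their theorem is close to the case of Result \ref{r:me} without omitted variables, but it needs noise independent of the signal, which omitted variables violate.

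\medskip
Section \ref{s:model} explains the argument and Section \ref{s:assn} discusses the assumptions. Sections \ref{s:id} and \ref{s:est} state the identification and estimation results, and Section \ref{s:ill} works through two designs. All proofs are in the Appendix.

\section{Model \& Intuition}\label{s:model}

Let $m=T-1$ and $\ii=\sqrt{-1}$. A prime denotes transposition without conjugation, $|\cdot|$ is the Euclidean norm of an array, and $e_1,\dots,e_m$ is the standard basis. For $a,b\in\mathbb C^m$ put $a\wedge b=ab'-ba'$, which vanishes exactly when $a$ and $b$ are linearly dependent. For an antisymmetric matrix $\Pi$, let $a\wedge\Pi=\Pi\wedge a$ be the array with entries $a_j\Pi_{kl}+a_k\Pi_{lj}+a_l\Pi_{jk}$. Then $a\wedge b\wedge c$ is trilinear and alternating. For $m=3$ these products amount to the cross product and the determinant. Direct summation gives
\begin{equation}\label{eq:contract}
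\sum_{j=1}^m(\Pi\wedge e_j)_{jkl}=(m-2)\,\Pi_{kl}.
\end{equation}
Hence, if $m\ge3$ and $\Pi\wedge a=0$ for all $a$, then $\Pi=0$.

\subsection{First-Differencing}

We drop the index $i$ and let $Y,X,\xi,v,\epsilon\in\R^m$ collect the first differences of the corresponding series. This removes $\alpha_i$ and leaves
\begin{equation}\label{eq:diff}
Y=\mu X+\epsilon,\qquad X=\xi+v.
\end{equation}
The means of $v$ and $\epsilon$ are unrestricted, so both equations contain time effects. A \emph{structure} is a joint law of $(\mu,\xi,v,\epsilon)$. A quantity is \emph{identified} if it takes one value across all structures that satisfy the maintained assumptions and generate the same law of $(X,Y)$.

Let $\varphi(s)=\E(e^{\ii s'X})$ for $s\in\R^m$. Where $\varphi(s)\ne0$, define the tilted expectation and the centered variable
\[
\E^s(Z)=\E(Ze^{\ii s'X})/\varphi(s),\qquad \tilde Z=Z-\E^s(Z).
\]
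We often suppress the argument $s$. The following are known from the data, for every $h\in\mathbb C^m$:
\begin{gather*}
p=\E^s(X),\qquad H=\E^s(\tilde X\tilde X'),\qquad A=\E^s(\tilde X\tilde Y'),\\
K_X(h)=\E^s\big[(\tilde X\wedge\tilde Y)\,h'\tilde X\big],\qquad K_Y(h)=\E^s\big[(\tilde X\wedge\tilde Y)\,h'\tilde Y\big].
\end{gather*}
The unknowns are
\[
q=\E^s(\mu X),\qquad \Pi=p\wedge q.
\]
Since $\varphi(s)q(s)=\E[\E(\mu|X)Xe^{\ii s'X}]$, the function $q$ determines $\E(\mu|X)$ wherever $X\neq0$.

\subsection{Two-Step Identification}

The product $X\wedge Y=X\wedge\epsilon$ is free of $\mu$. It plays the part of the within-unit residual in Laage (2024). She averages that residual conditionally on the control variables. We cannot do so, and we correlate it with the outcome instead.

A special case shows why this helps. Suppose that $X$ and $\epsilon$ have mean zero, that the shocks have zero third central moments, and that $\mu$ is correlated with the first component $X_1$ of $X$ but not with the second. Then $\E(Y_1)=\Cov(\mu,X_1)$, and expanding the product gives
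\[
\E\big[(X_1Y_2-X_2Y_1)\,Y_2\big]=\Cov(\mu,X_1)\,\Cov(X_2,\epsilon_2).
\]
So the covariance responsible for endogeneity is a ratio of observed moments. The reason is that $v_2$ reaches $Y_2$ multiplied by $\mu$, and $X_1$ predicts the size of this multiplier. If the slope is uncorrelated with the regressor, the ratio is $0/0$.

Lemma \ref{l:key} gives the general form of this calculation. At every frequency with $\varphi(s)\ne0$ and for every $h$,
\begin{align}
p\wedge K_X(h)&=\Pi\wedge Hh,\label{eq:I}\\
q\wedge K_X(h)+p\wedge K_Y(h)&=\Pi\wedge(A+A')h.\label{eq:II}
\end{align}
No feature of the law of the shocks appears in these equations.

\textbf{\textit{Step 1:}} If $H$ is invertible and $m\ge3$, then \eqref{eq:contract} and \eqref{eq:I} give
\begin{equation}\label{eq:Pi}
\Pi_{kl}=\frac1{m-2}\sum_{j=1}^m\big[p\wedge K_X(H^{-1}e_j)\big]_{jkl}.
\end{equation}
This determines $q$ up to a multiple of $p$. That is the usual omitted variable problem, since adding a constant $c$ to every slope adds $cp$ to $q$.

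\textbf{\textit{Step 2:}} Adding $cp$ to $q$ changes the left side of \eqref{eq:II} by $c\,\Pi\wedge Hh$. Hence \eqref{eq:II} removes the ambiguity when $\Pi\ne0$. We stack the equations
\[
p\wedge q=\Pi,\qquad q\wedge K_X(e_j)=\Pi\wedge(A+A')e_j-p\wedge K_Y(e_j),\quad j\le m,
\]
with $\Pi$ computed from \eqref{eq:Pi}, and write them as
\begin{equation}\label{eq:system}
\M(s)\,q(s)=k(s).
\end{equation}
The matrix $\M(s)$ and the vector $k(s)$ are known from the data.

\section{Empirical Content of the Assumptions}\label{s:assn}

\subsection{Unobserved Control Variables}

\begin{assumption}\label{a:cf}
The pair $(v,\epsilon)$ is independent of $\xi$, and $\E(\mu|\xi,v,\epsilon)=\E(\mu|\xi)$. The variables $\mu,\xi,v,\epsilon,\mu\xi,\mu v$ have finite third moments.
\end{assumption}

This implies $\E(\epsilon|X,v)=\E(\epsilon|v)$, so $v$ would be a vector of control variables if it could be recovered. The latent path may contain a fixed effect, a unit-specific trend, interactive effects, or a unit-specific response to exogenous shifters that the researcher does not see.

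\subsection{Symmetry Assumption}

Assumption \ref{a:cf} alone has no content. Any data are consistent with any constant slope $c$, by taking $\xi=0$, $v=X$ and $\epsilon=Y-cX$. Some restriction on the shocks is therefore unavoidable. In the next assumption the tilt is by $e^{\ii s'v}$. On functions of $(v,\epsilon)$ it agrees with the tilt by $e^{\ii s'X}$ whenever $\varphi(s)\neq0$.

\begin{assumption}\label{a:sym}
For all $s$ with $\E(e^{\ii s'v})\ne0$ and all $h$,
\[
\E^s\big[(\tilde v\wedge\tilde\epsilon)\,h'\tilde v\big]=\E^s\big[(\tilde v\wedge\tilde\epsilon)\,h'\tilde\epsilon\big]=0.
\]
\end{assumption}

In words, a tilted third cumulant that involves $v$ and $\epsilon$ is unchanged when their dates are exchanged. Skewness is allowed, and covariances are unrestricted.

\begin{result}\label{r:sym}
Consider pairs of vectors of any common length with finite third moments. Assumption \ref{a:sym} holds if
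\begin{itemize}
\item[(a)] $(v,\epsilon)$ is jointly Gaussian, with any mean and covariance;
\item[(b)] the pairs of coordinates $(v_t,\epsilon_t)$ are independent over $t$, with arbitrary laws;
\item[(c)] $(v,\epsilon)=(\lambda f,\gamma f)$ for scalars $\lambda,\gamma$ and an arbitrary random vector $f$.
\end{itemize}
It is preserved by (d) sums of independent pairs, (e) the map $(v,\epsilon)\mapsto(Dv,D\epsilon)$ for any real matrix $D$, and (f) the map $(v,\epsilon)\mapsto(v,\epsilon+cv)$ for any real $c$.
\end{result}

By (e), the assumption can be checked before differencing. It thus covers
\[
v_{it}=\sum_{j\le J}\lambda_jf_{ijt}+v^G_{it}+v^N_{it},\qquad \epsilon_{it}=\sum_{j\le J}\gamma_jf_{ijt}+\epsilon^G_{it}+\epsilon^N_{it},
\]
where the $J+2$ components are independent. The number of omitted factors, their loadings and their dynamics are unknown. The pair $(v^G,\epsilon^G)$ is Gaussian and may contain feedback from past disturbances to the regressor. The pair $(v^N,\epsilon^N)$ is serially independent, with arbitrary nonlinear dependence within a period. Non-Gaussian feedback is in general excluded.

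\subsection{Relevance Assumption}

\begin{assumption}\label{a:reg}
$\Var(X)$ is nonsingular, $\mathbb P(X=0)=0$, and $\E(e^{c|X|})<\infty$ for some $c>0$.
\end{assumption}

\begin{assumption}\label{a:rel}
$T\ge4$, and $p(s)\wedge q(s)\ne0$ for at least one $s$ with $\varphi(s)\ne0$.
\end{assumption}

Assumption \ref{a:rel} takes the place of instrument relevance. The next result translates it into statements about slope and regressor.

\begin{result}\label{r:rel}
Let Assumptions \ref{a:cf} and \ref{a:reg} hold and $T\ge4$.
\begin{enumerate}
\item Assumption \ref{a:rel} fails if and only if $\E[(\mu-\mu^\circ)\,X\wedge X^\circ\,|\,X+X^\circ]=0$ a.s., where $(\mu^\circ,X^\circ)$ is an independent copy of $(\mu,X)$.
\item It holds if $\E(X)$ and $\E(\mu X)$ are linearly independent. It also holds if both are zero and $\E(\mu XX')$ is not a multiple of $\E(XX')$.
\item If $\Var(\xi)$ is singular, it holds if and only if $\E(\mu|X)$ is not a.s.\ constant.
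\end{enumerate}
\end{result}

Relevance can therefore come from differences between high- and low-slope units in the time profile of the regressor. In the absence of trends, it can come from differences in persistence. Some dependence between slope and regressor is indispensable.

\begin{result}\label{r:neg}
Let Assumptions \ref{a:cf}--\ref{a:reg} hold. If $\E(\mu|X)$ is a.s.\ constant, or if $T=2$, the identified set for $\E(\mu)$ is $\R$.
\end{result}

\section{Identification Results}\label{s:id}

\subsection{Main Result}

Let $\Os=\{s:\varphi(s)\ne0,\ \det H(s)\ne0,\ \Pi(s)\ne0\}$, and let a star denote the conjugate transpose.

\begin{result}\label{r:main}
Let Assumptions \ref{a:cf}--\ref{a:reg} hold and $T\geq4$. Assumption \ref{a:rel} holds if and only if the observed array $p\wedge K_X(h)$ is nonzero for some $s$ and $h$. In that case $\Os$ is open and dense, $\M(s)$ has full column rank on $\Os$, and
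\[
\E(\mu Xe^{\ii s'X})=\varphi(s)\,[\M(s)^*\M(s)]^{-1}\M(s)^*k(s),\qquad s\in\Os.
\]
Consequently $\E(\mu|X)$ and $\E(\mu)$ are identified.
\end{result}

The result does not separate $\xi$ from $v$, and it does not need to. Combining it with Results \ref{r:rel} and \ref{r:neg} gives a dichotomy.

\begin{corollary}\label{c:all}
Let Assumptions \ref{a:cf}--\ref{a:reg} hold, let $T\ge4$, and suppose that the true $\Var(\xi)$ is singular. The identified set for $\E(\mu)$ is a point if $\E(\mu|X)$ is not a.s.\ constant, and it is $\R$ otherwise.
\end{corollary}

\begin{note}
In Result \ref{r:main} the exponential moment serves only to make $\Os$ dense. It can be replaced by that condition, which concerns observables. If $\mathbb P(X=0)>0$, the same proof identifies $\E(\mu|X\ne0)$.
\end{note}

\begin{note}
Suppose \eqref{eq:model} also contains $d_w$ covariates with unit-specific coefficients, collected in a matrix $W$. Replace differencing by a matrix with $T-1-d_w$ independent rows that annihilates $W$ and the constant. If the assumptions hold for the transformed vectors conditionally on $W$, Result \ref{r:main} identifies $\E(\mu|W)$ and hence $\E(\mu)$. This needs $T\ge d_w+4$, one period more than in Laage (2024).
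\end{note}

\subsection{The Distribution of $\mu$}

Tilted cumulants $\cum^s$ are obtained from tilted moments by the usual formulas.

\begin{assumption}\label{a:dist}
The pair $(\mu,\xi)$ is independent of $(v,\epsilon)$, and all four have finite moments of every order. For each $r\ge2$ and each $s$ with $\E(e^{\ii s'v})\ne0$, the array $\cum^s(v_j,\epsilon_{l_1},\dots,\epsilon_{l_r})$ is symmetric in its $r+1$ indices.
\end{assumption}

The shocks built from (a)--(e) of Result \ref{r:sym} have this symmetry, by the same proof, whenever their moments are finite.

\begin{result}\label{r:dist}
Let Assumptions \ref{a:cf}--\ref{a:rel} and \ref{a:dist} hold, and let $\E(e^{c|\mu|})<\infty$ for some $c>0$. Then the joint law of $(\mu,X)$ is identified.
\end{result}

\subsection{Measurement Error}

Suppose that we observe $(X+\eta,Y)$, where $\eta$ is independent of $(\mu,\xi,v,\epsilon)$ and has an unrestricted law. In terms of the observed regressor, the disturbance is $\epsilon-\mu\eta$. It contains the slope, so Result \ref{r:main} does not apply directly. Let $N$ project onto the orthogonal complement of $\E(X)$ and $\E(\mu X)$, and put $N_j=N\,\E(\mu^jXX')$.

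\begin{result}\label{r:me}
Maintain Assumptions \ref{a:cf} and \ref{a:sym}, and maintain that the matrix $\Cov(\epsilon,v)$ is symmetric. Suppose that $X+\eta$ has an exponential moment, $\mathbb P(X=0)=0$, and $\E(X)$ and $\E(\mu X)$ are linearly independent. Suppose also that the true structure satisfies one of the following:
\begin{itemize}
\item[(a)] $N_0$, $N_1$, $N_2$ and $N\Cov(\epsilon,v)$ are linearly independent;
\item[(b)] $N_0$, $N_1$, $N_2$ are linearly independent, and $v$ is independent of $\epsilon$.
\end{itemize}
Then the law of $(X+\eta,Y)$ identifies the law of $X$, the function $\E(\mu|X)$ and $\E(\mu)$.
\end{result}

The researcher need not know which case applies. The matrices $NS$ with $S$ symmetric form a space of dimension $m(m+1)/2-3$. If $\mu$ takes three values, varying the conditional variances of $\xi$ moves $(N_0,N_1,N_2)$ over an open set of triples in that space. So (b) is possible from $T=4$ and (a) from $T=5$.

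\subsection{Several Endogenous Regressors}

Now let $X=\xi+v$ be an $m\times d$ matrix and $Y=X\mu+\epsilon$. Tilt by $e^{\ii\tr(S'X)}$ with $S\in\R^{m\times d}$. Let $\Gamma(X)$ be the matrix of the linear map that sends $a\in\mathbb C^m$ to the list of all minors of order $d+1$ of $[X,a]$.

\begin{result}\label{r:multi}
Maintain that $(v,\epsilon)$ is independent of $\xi$, that $\mu$ and $\epsilon$ are square integrable, and that the tilted covariance matrix of $\epsilon$ with each column of $v$ is symmetric wherever it is defined. Suppose that $X$ has an exponential moment and full column rank a.s. If $\E^S[\Gamma(X)]$ has full column rank for some $S$, then $\E(\mu|X)$ and $\E(\mu)$ are identified.
\end{result}

The rank condition is the counterpart of Laage's invertibility assumption, with a tilt in place of conditioning on control variables. For $d=2$ and $T=5$ it holds if $\E(X_1X_2'-X_2X_1')$ is nonsingular, where $X_1,X_2$ are the columns of $X$. It draws on differences between the regressors and can hold with constant slopes. For $d=1$ it always fails, which is why Result \ref{r:main} needs third moments.

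\section{Estimation}\label{s:est}

We return to \eqref{eq:diff}, with one correctly measured regressor and an i.i.d.\ sample.

\subsection{Definition of the estimator}

Units with $X$ near zero can make the APE irregular even under strict exogeneity (Graham and Powell, 2012). Like Laage (2024), we therefore estimate a trimmed average. Fix $R>0$. Let $\nu$ be the law of the difference of two independent uniform draws from the centered ball of radius $R$, and let $\mathcal B$ be its support. Define
\[
w(x)=1-\int\cos(s'x)\,\nu(ds),\qquad \theta_R=\frac{\E[w(X)\mu]}{\E[w(X)]}.
\]
The integral is the squared modulus of a characteristic function. For $x\ne0$ we thus have $0<w(x)\le1$, and $w(x)\to1$ as $R\to\infty$. Hence $\theta_R$ is a positively weighted average of slopes that converges to $\E(\mu)$. From $1-\cos(s'X)=\int_0^1s'X\sin(\tau s'X)\,d\tau$ we get
\begin{equation}\label{eq:num}
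\E[w(X)\mu]=\int\!\!\int_0^1\Imag\big\{\varphi(\tau s)\,s'q(\tau s)\big\}\,d\tau\,\nu(ds).
\end{equation}
Compute $\hat\varphi$, $\hat\M$ and $\hat k$ from the empirical distribution, and set
\[
\hat q=(\hat\M^*\hat\M+n^{-1}I)^{-1}\hat\M^*\hat k,\qquad
\hat\theta_R=\frac{\int\!\int_0^1\Imag\{\hat\varphi(\tau s)\,s'\hat q(\tau s)\}\,d\tau\,\nu(ds)}{n^{-1}\sum_iw(X_i)}.
\]
Set $\hat\theta_R=0$ if $\hat\varphi$ or $\det\hat H$ has a zero in $\mathcal B$. The estimator involves no nonparametric regression.

\subsection{Asymptotic normality}

Let $\sigma(s)$ be the smallest singular value of $\M(s)$, and let $a(s)=|p|+|q|+|K_X|+|K_Y|$. We set $a/\sigma=\infty$ where $\sigma=0$.

\begin{assumption}\label{a:est}
$\E|Y|^8<\infty$, the functions $\varphi$ and $\det H$ have no zeros in $\mathcal B$, and
\[
\int\!\!\int_0^1\frac{a(\tau s)}{\sigma(\tau s)}\,d\tau\,\nu(ds)<\infty.
\]
\end{assumption}

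The condition on zeros may limit the choice of $R$. The integral is finite if $\mathcal B\subset\Os$. It can also be finite when $\M$ loses rank, as happens at $s=0$ in designs without trends.

\begin{result}\label{r:clt}
Under Assumptions \ref{a:cf}--\ref{a:rel} and \ref{a:est}, for fixed $R$,
\[
\sqrt n(\hat\theta_R-\theta_R)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+o_{\mathbb P}(1)\ \to^d\ \mathcal N(0,\E\zeta_i^2),
\]
where $\zeta_i$, given in \eqref{eq:inf}, has mean zero and finite variance.
\end{result}

\section{Illustration}\label{s:ill}

\textit{Firms that know their returns.} Let \eqref{eq:model} be a technology. Firm $i$ knows $\mu_i$, sells at a common price $\pi_t$ and pays $x^2/2-v_{it}x$ for an input quantity $x$. It chooses
\[
x_{it}=\mu_i\pi_t+v_{it}.
\]
Cost and productivity shocks may share persistent causes, and no cost shifter is observed. The price cannot serve as an instrument because time effects are unrestricted. Let $\dot\pi\neq0$ be the vector of price changes. Suppose that $T\ge4$, $\Var(\mu)>0$, $\mu$ is independent of the shocks, and Assumptions \ref{a:cf}--\ref{a:reg} hold. Then $\xi=\mu\dot\pi$ has a singular variance and $\Cov(X,\mu)=\Var(\mu)\dot\pi\ne0$, so Corollary \ref{c:all} identifies the average return. If firms instead acted on the prior mean of $\mu_i$, the identified set would be $\R$.

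\textit{Differences in persistence.} Let $T\ge4$, and let $\mu$ take two values $\mu_1\ne\mu_2$ with equal probability. Let $\xi$ be centered Gaussian given $\mu$, and let $(v,\epsilon)$ be centered Gaussian and independent of $(\mu,\xi)$. Write $\Sigma_j=\Var(X|\mu=\mu_j)$ and $\Delta=\Sigma_2-\Sigma_1$. In this design no group of units has a trend.

\begin{result}\label{r:ill}
Assumptions \ref{a:cf}--\ref{a:rel} and \ref{a:est} hold for every $R>0$
\begin{enumerate}
\item in the first design, if $(\mu,v,\epsilon)$ is Gaussian, $\Var(v)$ is nonsingular and $\E(v)\wedge\dot\pi\ne0$;
\item in the second design, if $0<\Delta\le\Sigma_1$ as matrices and $\Sigma_1^{-1}\Delta$ has distinct eigenvalues.
\end{enumerate}
\end{result}

Neither part restricts the covariance between $v$ and $\epsilon$ at any lead or lag.

\section{Conclusion}

Under the independence, symmetry and regularity conditions of Section \ref{s:assn}, the data reveal nothing about a common slope. Under the same conditions, four periods identify the mean of a slope whose dependence on the regressor satisfies a testable relevance condition. Selection on gains can thus do the work usually assigned to an instrument. Two questions remain open: whether three periods suffice for most distributions, and how far the argument extends to confounders whose scale depends on the unit's type.

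\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Arellano, M. and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79.
\item Bonhomme, S. and J.-M. Robin (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. \emph{Review of Economic Studies} 77.
\item Botosaru, I. and J. L. Powell (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
\item Centorrino, S., A. Ullah and J. Xue (2019). Semiparametric estimation of correlated random coefficient models without instrumental variables. arXiv:1911.06857.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.
\item Ebbes, P., M. Wedel, U. B\"ockenholt and T. Steerneman (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available. \emph{Quantitative Marketing and Economics} 3.
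\item Fern\'andez-Val, I. and J. Lee (2013). Panel data models with nonadditive unobserved heterogeneity: estimation and inference. \emph{Quantitative Economics} 4.
\item Gassiat, E., S. Le Corff and L. Leh\'ericy (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Annals of Statistics} 50.
\item Geary, R. C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy A} 47.
\item Graham, B. S. and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80.
\item Griliches, Z. and J. A. Hausman (1986). Errors in variables in panel data. \emph{Journal of Econometrics} 31.
\item Hayakawa, K. and T. Yamagata (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.
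\item Hoderlein, S., H. Holzmann and A. Meister (2017). The triangular model with random coefficients. \emph{Journal of Econometrics} 201.
\item Laage, L. (2024). A correlated random coefficient panel model with time-varying endogeneity. \emph{Journal of Econometrics} 242; arXiv:2003.09367.
\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. \emph{Journal of Business \& Economic Statistics} 30.
\item Lewbel, A., S. M. Schennach and L. Zhang (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business \& Economic Statistics} 42.
\item Li, M. (2026). Identification and estimation in a time-varying endogenous random coefficient panel data model. arXiv:2110.00982.
\item Murtazashvili, I. and J. M. Wooldridge (2008). Fixed effects instrumental variables estimation in correlated random coefficient panel data models. \emph{Journal of Econometrics} 142.
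\item Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18.
\item Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Review of Economics and Statistics} 85.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing} 80.
\end{list}

\appendix

\section{Proofs of Results in Section \ref{s:assn}}

Write $\beta=\E(\mu|\xi)$ and $b=\E^s(\mu)$. We use two facts throughout.

First, under Assumption \ref{a:cf}, $\E^s$ factorizes over a product of a function of $\xi$ and a function of $(v,\epsilon)$. In an expression linear in $\mu$, it is unchanged when $\mu$ is replaced by $\beta$. In particular,
\begin{equation}\label{eq:qbp}
q-bp=\E^s(\mu\tilde X)=\E^s(\beta\tilde\xi).
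\end{equation}

Second, if $X$ has an exponential moment and $Z$ is square integrable, then $s\mapsto\E(Ze^{\ii s'X})$ is real analytic on $\R^m$. It is therefore either identically zero or nonzero on an open dense set.

\begin{proof}[Proof of Result \ref{r:sym}]
Tilted third cumulants are, up to a constant factor, third derivatives of $\log\E(e^{\ii s'v+\ii t'\epsilon})$ at $t=0$. In case (a) this function is quadratic, so they vanish. In case (b) it is a sum over dates, so they vanish unless the three dates coincide. In case (c), $\tilde v\wedge\tilde\epsilon=\lambda\gamma\,\tilde f\wedge\tilde f=0$.

For (d), the characteristic function of a sum is nonzero only where both factors are, and the logarithms add. For (e), the tilt of $Dv$ at $s$ is the tilt of $v$ at $D's$, and $D\tilde v\wedge D\tilde\epsilon=D(\tilde v\wedge\tilde\epsilon)D'$. For (f), $\tilde v\wedge(\tilde\epsilon+c\tilde v)=\tilde v\wedge\tilde\epsilon$.
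\end{proof}

\begin{proof}[Proof of Result \ref{r:rel}]
1. By independence, and then by exchanging the two copies,
\[
\varphi^2\Pi=\E\big[\mu^\circ X\wedge X^\circ\, e^{\ii s'(X+X^\circ)}\big]=\tfrac12\E\big[(\mu^\circ-\mu)X\wedge X^\circ\, e^{\ii s'(X+X^\circ)}\big].
\]
The set $\{\varphi\ne0\}$ is dense, so the claim follows from the uniqueness of Fourier transforms.

2. The first statement is the case $s=0$. In the second, $p(\tau s)=\ii\tau\E(XX')s+o(\tau)$ and $q(\tau s)=\ii\tau\E(\mu XX')s+o(\tau)$ as $\tau\to0$. If $\Pi\equiv0$, every $s\ne0$ is an eigenvector of $\E(XX')^{-1}\E(\mu XX')$, so this matrix is scalar.

3. If $\E(\mu|X)$ is constant, then $q=bp$ and $\Pi=0$. Otherwise $\E(\mu e^{\ii s'X})$ is not a constant multiple of $\varphi$. By analyticity, $b$ is then nonconstant on every ball around the origin. Hence $q-bp=-\ii\nabla b$ is nonzero on some nonempty open set. Choose a real $h\ne0$ with $h'\xi$ constant, so that $h'(q-bp)=0$ by \eqref{eq:qbp}. If $\Pi\equiv0$, then $p$ is proportional to $q-bp$ on that open set, and $h'p=0$ there. By analyticity $h'\nabla\varphi\equiv0$. Differentiating at the origin gives $\E(h'X)^2=0$, which contradicts Assumption \ref{a:reg}.
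\end{proof}

\begin{proof}[Proof of Result \ref{r:neg}]
If $T=2$, all wedge products vanish. For any $c\in\R$, the structure $(c,0,X,Y-cX)$ then satisfies the assumptions and generates $(X,Y)$.

Suppose that $\E(\mu|X)=\mu_0$. Then $0=\E[(\mu-\mu_0)e^{\ii s'X}]=\E[(\beta-\mu_0)e^{\ii s'\xi}]\,\E(e^{\ii s'v})$. The last factor is nonzero on a dense set because $\varphi$ is. Hence $\beta=\mu_0$, and $\E(\mu|X,\epsilon)=\mu_0$. For $c\in\R$, the structure
\[
(\mu^\dagger,\xi^\dagger,v^\dagger,\epsilon^\dagger)=(\mu+c,\ 0,\ X,\ \epsilon-cX)
\]
generates $(X,Y)$ and satisfies Assumption \ref{a:cf}. Since $(v^\dagger,\epsilon^\dagger)=(\xi,-c\xi)+(v,\epsilon-cv)$, it satisfies Assumption \ref{a:sym} by parts (c), (d) and (f) of Result \ref{r:sym}. Its APE is $\mu_0+c$.

In both cases the data in levels are matched as well. Take the latent path constant and equal to $x_{i1}$, and let the new intercept absorb the first-period disturbance.
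\end{proof}

\section{Proofs of Results in Section \ref{s:id}}

Put $z=\mu X-q$, so that $\tilde Y=z+\tilde\epsilon$, and define
\[
G=\E^s(z\tilde X'),\qquad C=\E^s(\tilde\epsilon\tilde v'),\qquad B=\E^s(z\tilde Y')+bC.
\]

\begin{lemma}\label{l:key}
Under Assumptions \ref{a:cf} and \ref{a:sym}, wherever $\varphi(s)\ne0$ we have $A'=G+C$ and
\begin{align}
\E^s(\tilde X\wedge\tilde Y)&=-\Pi+\E^s(\tilde v\wedge\tilde\epsilon),\label{eq:K0}\\
K_X(h)&=q\wedge Hh-p\wedge Gh,\label{eq:KX}\\
K_Y(h)&=q\wedge(A+C)h-p\wedge Bh.\label{eq:KY}
\end{align}
Consequently \eqref{eq:I} and \eqref{eq:II} hold.
\end{lemma}

\begin{proof}
Since $\tilde X=\tilde\xi+\tilde v$ and $\E^s(\tilde\epsilon\tilde\xi')=0$, we have $A'=G+C$. Next, $X\wedge\mu X=0$ gives
\[
\tilde X\wedge z=q\wedge X-p\wedge\mu X+p\wedge q=q\wedge\tilde X-p\wedge z-\Pi.
\]
Therefore
\begin{equation}\label{eq:pointwise}
\tilde X\wedge\tilde Y=-\Pi+q\wedge\tilde X-p\wedge z+\tilde X\wedge\tilde\epsilon,
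\end{equation}
and taking $\E^s$ gives \eqref{eq:K0}.

Expand $(\tilde X\wedge\tilde\epsilon)h'\tilde X$ and $(\tilde X\wedge\tilde\epsilon)h'\tilde\epsilon$ using $\tilde X=\tilde\xi+\tilde v$. A term with one factor $\tilde\xi$ has tilted mean zero because $\E^s\tilde\xi=0$. A term with two such factors has mean zero because $\E^s\tilde\epsilon=0$. The terms with none have mean zero by Assumption \ref{a:sym}. Thus
\begin{equation}\label{eq:zero}
\E^s[(\tilde X\wedge\tilde\epsilon)h'\tilde X]=\E^s[(\tilde X\wedge\tilde\epsilon)h'\tilde\epsilon]=0.
\end{equation}

In $\E^s[(\tilde X\wedge\tilde\epsilon)h'z]$ we may replace $z$ by $\beta X-q=z_1+\beta\tilde v$. Here $z_1=\beta(p+\tilde\xi)-q$ is a function of $\xi$, and $\E^sz_1=0$ by \eqref{eq:qbp}. There are four terms. The term $(\tilde\xi\wedge\tilde\epsilon)h'z_1$ has mean zero because $\E^s\tilde\epsilon=0$. The term $(\tilde v\wedge\tilde\epsilon)h'z_1$ has mean zero because $\E^sz_1=0$. The term $\beta(\tilde v\wedge\tilde\epsilon)h'\tilde v$ has mean zero by Assumption \ref{a:sym}. The remaining term gives
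\begin{equation}\label{eq:inter}
\E^s[(\tilde X\wedge\tilde\epsilon)h'z]=\E^s(\beta\tilde\xi)\wedge Ch=(q-bp)\wedge Ch.
\end{equation}
Multiply \eqref{eq:pointwise} by $h'\tilde X$ or by $h'\tilde Y$, take $\E^s$, and use \eqref{eq:zero} and \eqref{eq:inter}. This yields \eqref{eq:KX} and \eqref{eq:KY}. They imply
\begin{equation}\label{eq:four}
\begin{aligned}
p\wedge K_X(h)&=\Pi\wedge Hh,&\qquad q\wedge K_X(h)&=\Pi\wedge Gh,\\
p\wedge K_Y(h)&=\Pi\wedge(A+C)h,& q\wedge K_Y(h)&=\Pi\wedge Bh.
\end{aligned}
\end{equation}
The first equality is \eqref{eq:I}. Adding the second and third and using $G+C=A'$ gives \eqref{eq:II}.
\end{proof}

\begin{proof}[Proof of Result \ref{r:main}]
If $p\wedge K_X(h)\ne0$ somewhere, then $\Pi\ne0$ there by \eqref{eq:I}. Conversely, let Assumption \ref{a:rel} hold. The functions $\varphi$, $\det(\varphi^2H)$ and $\varphi^2\Pi$ extend analytically to $\R^m$. The first two are nonzero at the origin, and the third is nonzero somewhere. Hence $\Os$ is open and dense. On $\Os$, the invertibility of $H$ and \eqref{eq:contract} show that $p\wedge K_X(h)=\Pi\wedge Hh\ne0$ for some $h$.

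Fix $s\in\Os$ and suppose that $\M(s)a=0$. Then $p\wedge a=0$, and $p\ne0$ because $\Pi\neq0$, so $a=\lambda p$. The other rows give $\lambda\,p\wedge K_X(h)=0$ for all $h$, so $\lambda=0$. Thus $\M(s)$ has full column rank.

By Lemma \ref{l:key}, every structure that satisfies Assumptions \ref{a:cf} and \ref{a:sym} and generates the same data obeys \eqref{eq:Pi} and \eqref{eq:system} on $\Os$, with the same $\M$ and $k$. This gives the stated formula for each such structure. By continuity, $\E(\mu Xe^{\ii s'X})$ is identified for all $s$. It is the Fourier transform of the finite vector measure $x\,\E(\mu|X=x)\,\mathbb P_X(dx)$, which is therefore identified. Since $X\ne0$ a.s., so are $\E(\mu|X)$ and $\E(\mu)$.
\end{proof}

\begin{proof}[Proof of Result \ref{r:dist}]
Let $\psi_r(s)=\E(\mu^re^{\ii s'X})$, and let $\kappa_r(s)$ be the symmetric tensor of tilted cumulants of order $r$ of $\epsilon$. For $t\in\R^m$ put $P_r(s,t)=\E^s[(t'\epsilon)^r]$. Then $P_r$ equals $\kappa_r[t,\dots,t]$ plus a polynomial in cumulants of lower order. Independence gives $\E[\mu^j(t'\epsilon)^le^{\ii s'X}]=\psi_jP_l$. Expanding $(\mu\,t'X+t'\epsilon)^r$, we obtain on $\Os$
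\begin{equation}\label{eq:rec}
\E\big[(t'Y)^re^{\ii s'X}\big]=\sum_{j=0}^r\binom rj(-\ii\,t'\nabla)^j\big(\psi_jP_{r-j}\big).
\end{equation}

Consider two observationally equivalent structures, and let $\delta$ denote a difference between them. By Result \ref{r:main} they share $\psi_1$ and $\kappa_1=\E^s(Y)-q$. Let $r\ge2$, and suppose that they share $\psi_j$ and $\kappa_j$ on $\Os$ for $j<r$. With $D=\delta\kappa_r$, equation \eqref{eq:rec} gives the tensor identity
\begin{equation}\label{eq:D}
(-\ii\nabla)^r\delta\psi_r+\varphi D=0\quad\text{on }\Os.
\end{equation}
The entries of $-\ii\nabla\kappa_r$ are the cumulants in Assumption \ref{a:dist}, so $\nabla D$ is symmetric in all $r+1$ indices. So is $\nabla^{r+1}\delta\psi_r$. Differentiating \eqref{eq:D} therefore shows that $p\otimes D$ is symmetric.

At a point of $\Os$, take vectors $g,u$ with $g'p=1$ and $u'p=0$. Then
\[
D[u,\cdots]=(p\otimes D)[g,u,\cdots]=(p\otimes D)[u,g,\cdots]=0.
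\]
Hence $D=\lambda\,p^{\otimes r}$ for a smooth scalar function $\lambda$ on $\Os$. Now fix the point, fix $g$, and fix $u_1,u_2$ with $u_1'p=u_2'p=0$ at that point. Since $\nabla p=\ii H$, we have there
\begin{align*}
(u_1'\nabla)\,D[u_2,g,\dots,g]&=(u_1'\nabla)\{\lambda(u_2'p)(g'p)^{r-1}\}=\ii\lambda\,u_1'Hu_2,\\
(g'\nabla)\,D[u_1,u_2,g,\dots,g]&=(g'\nabla)\{\lambda(u_1'p)(u_2'p)(g'p)^{r-2}\}=0.
\end{align*}
The left sides agree by symmetry of $\nabla D$. A nonsingular bilinear form on $\mathbb C^m$ cannot vanish on a subspace of dimension $m-1>m/2$. Thus $\lambda=0$, and $D=0$ on $\Os$.

By \eqref{eq:D} and continuity, $\nabla^r\delta\psi_r=0$ everywhere. Uniqueness of Fourier transforms gives $X_j^r\,\delta\E(\mu^r|X)=0$ a.s.\ for each $j$. So $\delta\E(\mu^r|X)=0$ and $\delta\psi_r=0$, which completes the induction. Finally, $\E(e^{c|\mu|}|X)<\infty$ a.s., so the conditional moments determine the conditional law of $\mu$.
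\end{proof}

\begin{proof}[Proof of Result \ref{r:me}]
Work on a ball around the origin on which the characteristic function of $X+\eta$ has no zeros. The tilt by $e^{\ii s'(X+\eta)}$ factorizes between $\eta$ and the other variables. Replace $\tilde X$ by $\tilde X+\tilde\eta$ in the definitions of $A$, $K_X$ and $K_Y$. Terms with one factor $\tilde\eta$ have mean zero, and the term with two has mean zero because $\E^s\tilde Y=0$. Hence $A$, $K_X$ and $K_Y$ are observed.

The derivative of $\E^s(\tilde v\wedge\tilde\epsilon)$ in the direction $h$ is $\ii\,\E^s[(\tilde v\wedge\tilde\epsilon)h'\tilde v]=0$, and its value at the origin is zero. So $C$ is symmetric on the ball. By \eqref{eq:K0}, $\Pi=A'-A$ is observed. We shrink the ball so that $\Pi\ne0$ on it.

Let $(p^\dagger,q^\dagger)$ come from an observationally equivalent structure. Since $p^\dagger\wedge q^\dagger=p\wedge q\ne0$, at each $s$ there are scalars with
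\[
p^\dagger-p=a_1p+a_2q,\qquad q^\dagger-q=a_3p+a_4q,\qquad (1+a_1)(1+a_4)-a_2a_3=1.
\]
Subtract the two versions of \eqref{eq:II} and apply \eqref{eq:four} for the true structure. This gives
\[
\Pi\wedge\big[a_3H+a_4G+a_1(A+C)+a_2B\big]h=0\quad\text{for all }h.
\]
Let $H_j=\E^s(\mu^jXX')$. We have $H=H_0-pp'$, $G=H_1-qp'$ and $A=H_1-pq'+C$. Also $\E^s(z\tilde\epsilon')=\E^s[(z_1+\beta\tilde v)\tilde\epsilon']=bC$, so $B=H_2-qq'+2bC$. Since $\Pi\wedge p=\Pi\wedge q=0$,
\[
\Pi\wedge\big[a_3H_0+(a_1+a_4)H_1+a_2H_2+2(a_1+ba_2)C\big]h=0\quad\text{for all }h.
\]
At $s=0$, a matrix $S$ satisfies $\Pi\wedge Sh=0$ for all $h$ exactly when $NS=0$. In case (a), the four maps $h\mapsto\Pi\wedge H_jh$ and $h\mapsto\Pi\wedge Ch$ are therefore linearly independent at the origin, and by continuity near it. In case (b), the first three are, and $C\equiv0$. In both cases $a_2=a_3=0$ and $a_4=-a_1$ near the origin. The determinant condition becomes $1-a_1^2=1$, so $a_1=a_4=0$.

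Thus $p$ and $q$ are identified near the origin. So is $\varphi$, because $\nabla\log\varphi=\ii p$ and $\varphi(0)=1$, and so is $\varphi q$. In every structure $X$ has an exponential moment, being an independent summand of $X+\eta$. Analyticity then identifies $\varphi$ and $\E(\mu Xe^{\ii s'X})$ everywhere, and we conclude as in the proof of Result \ref{r:main}.
\end{proof}

\begin{proof}[Proof of Result \ref{r:multi}]
Let $\gamma(S)=\E^S(\epsilon)$. By independence, $-\ii\,\partial\gamma_k/\partial S_{ja}$ is the tilted covariance of $v_{ja}$ and $\epsilon_k$, so it is symmetric in $(j,k)$. Since $\Gamma(X)X=0$,
\[
\E\big[\Gamma(X)Ye^{\ii\tr(S'X)}\big]=\E\big[\Gamma(X)\epsilon\, e^{\ii\tr(S'X)}\big]=\Gamma(-\ii\partial_S)(\varphi\gamma).
\]
Expand each determinant on the right and apply Leibniz's rule. Group the terms by the set of columns whose derivatives fall on $\gamma$. If this set contains a column $a$, the terms cancel in pairs upon exchanging the row of that column with the row of $\gamma$. Only $[\Gamma(-\ii\partial_S)\varphi]\gamma$ remains, so
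\[
\E^S[\Gamma(X)Y]=\E^S[\Gamma(X)]\,\gamma(S).
\]
The rank condition identifies $\gamma$ on an open set. By analyticity, $\E(\epsilon\,e^{\ii\tr(S'X)})$ is identified everywhere, and hence so is $\E(\epsilon|X)$. Finally $X\,\E(\mu|X)=\E(Y|X)-\E(\epsilon|X)$, and $X$ has full column rank.
\end{proof}

\section{Proofs of Results in Sections \ref{s:est} and \ref{s:ill}}

We write $\lesssim$ for an inequality up to a constant that does not depend on $n$ or on $s\in\mathcal B$.

\begin{proof}[Proof of Result \ref{r:clt}]
Let $U_i(s)$ be $e^{\ii s'X_i}$ times the vector of all monomials of degree at most three in $(X_i,Y_i)$. Let $U=\E(U_i)$, and let $\hat U$ be the sample mean. The maps $s\mapsto U_i(s)$ have a square integrable envelope and a square integrable Lipschitz constant. Hence $\sqrt n(\hat U-U)$ converges weakly in the space of continuous functions on $\mathcal B$ (van der Vaart, 1998, Example 19.7). The quantities $\varphi,p,H^{-1},A,K_X,K_Y,\M,k$ are rational functions of $U(s)$ whose denominators do not vanish near the compact set $U(\mathcal B)$.

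Take a deterministic sequence of continuous functions with $g_n\to g$ uniformly, and compute all estimators from $\hat U=U+g_n/\sqrt n$. The errors in the quantities just listed are $O(n^{-1/2})$ uniformly on $\mathcal B$. Put $\hat\rho=\hat k-\hat\M q$, so that
\begin{equation}\label{eq:ridge}
\hat q-q=(\hat\M^*\hat\M+n^{-1}I)^{-1}(\hat\M^*\hat\rho-n^{-1}q).
\end{equation}
By \eqref{eq:Pi}, each entry of $k-\M q$ is a quadratic form in $(p,q,K_X,K_Y)$ with coefficients polynomial in $(H^{-1},A)$. It vanishes at the truth, and $a$ is bounded on $\mathcal B$. Hence $|\hat\rho|\lesssim a/\sqrt n+1/n$.

Let $\sigma_n$ be the larger of $n^{-1/2}$ and the smallest singular value of $\hat\M$. Singular values are Lipschitz, so $\sigma\lesssim\sigma_n$. By \eqref{eq:ridge},
\begin{equation}\label{eq:dom}
\sqrt n\,|\hat q-q|\le\frac{\sqrt n\,|\hat\rho|}{\sigma_n}+\frac{|q|}{\sqrt n\,\sigma_n^2}\lesssim1+\frac a\sigma.
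\end{equation}
At each $s$ with $\sigma(s)>0$, equation \eqref{eq:ridge} also gives
\[
\sqrt n(\hat\varphi\hat q-\varphi q)\to Jg:=q\,d\varphi[g]+\varphi\,(\M^*\M)^{-1}\M^*\big(dk[g]-d\M[g]\,q\big),
\]
where $d$ denotes the differential with respect to $U(s)$. The same bounds give $|Jg|\lesssim(1+a/\sigma)|g|$. By Assumption \ref{a:est},
\[
L(g)=\int\!\!\int_0^1\Imag\big\{s'(Jg)(\tau s)\big\}\,d\tau\,\nu(ds)
\]
is a bounded real-linear functional. By \eqref{eq:dom} and dominated convergence, $\sqrt n$ times the error in the estimate of \eqref{eq:num} converges to $L(g)$.

The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) now shows that, in the sample, this scaled error equals $L(\sqrt n(\hat U-U))+o_{\mathbb P}(1)$. The delta method for the ratio gives the result, with
\begin{equation}\label{eq:inf}
\zeta_i=\frac{L(U_i-U)-\theta_R\{w(X_i)-\E w(X)\}}{\E w(X)}.
\end{equation}
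This variable is centered and square integrable because $L$ is bounded.
\end{proof}

\begin{proof}[Proof of Result \ref{r:ill}]
In both designs Assumptions \ref{a:cf} and \ref{a:reg} and the moment condition on $Y$ are immediate. Assumption \ref{a:sym} follows from Result \ref{r:sym}(a).

1. Here $X$ is Gaussian, so $\varphi$ has no zeros, $H=\Var(X)$ and $p=\E(X)+\ii Hs$. By \eqref{eq:qbp}, $q-bp=\Var(\mu)\dot\pi$. The real part of $\Pi$ is therefore $\Var(\mu)\,\E(v)\wedge\dot\pi\ne0$. Hence $\Os=\R^m$, and $\sigma$ is continuous and positive on $\mathcal B$.

2. Here $\varphi>0$. Put $\omega_j=e^{-s'\Sigma_js/2}/(2\varphi)$ and $\Sigma=\omega_1\Sigma_1+\omega_2\Sigma_2$, noting that $\omega_1+\omega_2=1$. Then
\[
p=\ii\Sigma s,\qquad H=\Sigma-\omega_1\omega_2\,\Delta ss'\Delta,\qquad \Pi=\omega_1\omega_2(\mu_1-\mu_2)\,\Sigma_1s\wedge\Delta s.
\]
Thus Assumption \ref{a:rel} holds. Since $\Sigma\ge\Delta$ and $\omega_2\le e^{-s'\Delta s/2}$, we have $\omega_1\omega_2\,s'\Delta\Sigma^{-1}\Delta s\le2/e<1$. So $H$ is positive definite for all $s$.

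The law of $(X,Y)$ is symmetric about zero, so $a(0)=0$. Hence $a(s)\lesssim|s|\lesssim|p|$ on $\mathcal B$. For $s$ with $\Pi\neq0$, write a unit vector as $u=\lambda p/|p|+u_\perp$ with $p^*u_\perp=0$. The first block of $\M$ gives $|u_\perp|\lesssim|\M u|/|s|$. The other blocks, together with \eqref{eq:I} and \eqref{eq:contract}, give
\[
|\lambda|\,|\Pi|/|p|\lesssim|\M u|+|K_X|\,|u_\perp|\lesssim|\M u|.
\]
Since $|\Pi|\lesssim|s|^2$, it follows that $1\le|\lambda|+|u_\perp|\lesssim|\M u|\,|s|/|\Pi|$. Therefore $a/\sigma\lesssim1/|\Sigma_1\bar s\wedge\Delta\bar s|$, where $\bar s=s/|s|$.

The matrix $\Sigma_1^{-1}\Delta$ has real distinct eigenvalues $d_j$. In an eigenbasis, $\bar s\wedge\Sigma_1^{-1}\Delta\bar s$ has entries $(d_k-d_j)\bar s_j\bar s_k$. Its norm is thus at least a constant times the distance from $\bar s$ to a finite subset of the unit sphere. The reciprocal of that distance is integrable on a sphere of dimension $m-1\ge2$. As $\nu$ is rotation invariant, Assumption \ref{a:est} holds.
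\end{proof}

\end{document}
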